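\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\D{{\mathcal{D}}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\renewcommand{\theLemma}{A.\arabic{Lemma}}
\numberwithin{equation}{section}
\newcommand{\proofend}{\hfill$\Box$}

\begin{document}
\title{\bf Two-stage least squares with more instruments than uncensored outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the linear instrumental variable model with a randomly right censored outcome. The instruments may be weak, their number $L$ may be proportional to the sample size, and the fraction $\pi$ of the information that survives censoring may tend to zero. We combine an unweighted leave-one-out first stage with a Kaplan-Meier weighted second stage. If $r$ denotes the concentration parameter, the estimator is asymptotically normal as soon as $(r+L)/(\pi r^2)\to0$, and its variance can be estimated in closed form. A minimax lower bound shows that neither this condition nor the rate of convergence can be improved.
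\end{abstract}

\section{Introduction}
Two-stage least squares (2SLS) was adapted to right censored outcomes by \citet{beyhum}, who applies Kaplan-Meier weights in both stages. His main theorem gives asymptotic normality for a fixed number of strong instruments, provided that the censoring time can strictly exceed the largest possible outcome. Many studies of durations are far from this situation. Judge assignments and genetic variants provide numerous weak instruments, and when the event is rare almost every duration is censored. Censored observations receive zero weight, so a weighted first stage is easily overfitted. If it interpolates the uncensored observations, the procedure reduces to weighted least squares and the instruments play no role.

This paper extends the asymptotic normality result to the whole range in which uniformly consistent estimation is possible. We fit the first stage on all observations, leaving one out, and weight only the second stage. Let $L$ be the number of instruments, $r_n$ the concentration parameter and $1/\pi_n$ the order of the variance inflation due to censoring. Under moment and design conditions, the only growth restriction is
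\begin{equation}\label{eps}
\varepsilon_n^2=\frac{r_n+L}{\pi_nr_n^2}\longrightarrow0 .
\end{equation}
The estimator then converges at rate $\varepsilon_n$, is asymptotically normal and has valid standard errors. For example, there may be $n/2$ instruments while the number of uncensored outcomes diverges arbitrarily slowly. No tuning parameter is involved. We prove that $\varepsilon_n$ is the minimax rate. We also prove that the rate of every procedure which ignores the regressors of censored observations can be worse by a power of $n$. With a fixed distribution, our estimator is asymptotically equivalent to that of \citet{beyhum}, and we recover his theorem with a finite variance condition in place of his follow-up and tail conditions.

Two strands of the literature are relevant. Without censoring, the bias caused by many instruments \citep{bekker} is removed by the jackknife \citep{aik}. \citet{chao} prove asymptotic normality when $r_n/\sqrt L\to\infty$, and \citet{ms} show that this condition is necessary. It corresponds to $\pi_n=1$ in \eqref{eps}. Our first stage, and one term of our variance estimator, are taken from this literature. With censoring, \citet{zhuang} study a 2SLS estimator based on synthetic outcomes. The closest papers are \citet{ertefaie}, who consider many weak instruments in a judge design, and \citet{bu25,bu26}. The last two allow invalid instruments and covariate-dependent censoring, which we do not. They build on \citet{nw}, where the number of moments is of smaller order than $n$. To our knowledge, none of these papers on censored data covers $L$ proportional to $n$ or $\pi_n\to0$, or gives a lower bound. Finally, central limit theorems for Kaplan-Meier integrals are due to \citet{stute96} and, under a finite variance condition but without covariates, to \citet{akritas}. \citet{ksv} and \citet{zhou} treat fixed regression designs. These results do not apply here, because each of our summands depends on the whole sample and the censoring law changes with $n$. We prove a limit theorem for Kaplan-Meier weighted sums with arbitrary coefficients, conditionally on the uncensored data. \citet{li} use the same conditioning for the logrank test.

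\section{The model}
The outcomes satisfy
\begin{equation}\label{model}
T_i=X_i^\top\beta_0+U_i,\qquad i=1,\dots,n,
\end{equation}
where $X_i\in\R^K$ and $K$ is fixed. We observe $X_i$, instruments $Z_i\in\R^L$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$, where $C_i$ is the censoring variable. Ties are allowed. We write $\|\cdot\|$ for the Euclidean and operator norms. Two settings are considered. The first is that of \citet{beyhum}.

\begin{Assumption}[Few instruments]\label{few}
The vectors $(T_i,X_i,Z_i)$ are i.i.d.\ copies of $(T,X,Z)$, whose law does not depend on $n$, and
\begin{itemize}
\item[(i)] $\E\|Z\|^2+\E\|X\|^2<\infty$ and $\E[ZU]=0$;
\item[(ii)] $\E[ZZ^\top]$ is invertible and $\E[ZX^\top]$ has rank $K$.
\end{itemize}
\end{Assumption}

In the second setting, $L$ and all distributions may depend on $n$. As usual with many instruments, we condition on the instruments and treat them as nonrandom. Let $P$ be the $n\times n$ matrix of the orthogonal projection on their span, and $h_i=P_{ii}$. Split $X_i$ into endogenous regressors $X_{1i}$ and exogenous regressors $X_{2i}$, the latter being a possibly empty subvector of $Z_i$. Set $m_i=\E[X_i]$.

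\begin{Assumption}[Many instruments]\label{many}
The vectors $(T_i,X_i)$ are independent, $P$ has rank $L$, and there are constants $c>0$, $M\ge1$ such that, for all $i$ and $n$,
\begin{itemize}
\item[(i)] $\E[U_i]=0$ and $\E[U_i^4]+\E\|X_i\|^4\le M$;
\item[(ii)] $h_i\le1-c$ and $\|\sum_jP_{ij}m_j\|\le M$;
\item[(iii)] the covariance matrix of $(U_i,X_{1i})$ and the matrix $n^{-1}\sum_jX_{2j}X_{2j}^\top$ have no eigenvalue below $c$.
\end{itemize}
\end{Assumption}
Heteroskedasticity and a nonlinear first stage are permitted. The second part of (ii) follows from (i) when $m_i$ is linear in $Z_i$. The strength of the instruments is measured by
$$
r_n=\lambda_{\min}(H),\qquad H=\sum_{i\ne j}P_{ij}m_im_j^\top .
$$
When $K=1$, this is the jackknife concentration parameter of \citet{ms}. The eigenvalues of $H$ need not have the same order. Whenever we impose \eqref{eps}, it is understood that $r_n>0$.

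\section{Estimation procedure}
\subsection{Kaplan-Meier weights}
Sort the observations so that $Y_{(1)}\le\dots\le Y_{(n)}$, placing uncensored ones first in case of ties. The subscript $(i)$ refers to the observation of rank $i$. Define
\begin{equation}\label{weights}
w_{(i)}=\delta_{(i)}\prod_{j<i}\left(\frac{n-j+1}{n-j}\right)^{1-\delta_{(j)}}.
\end{equation}
These are $n$ times the weights of \citet{stute93}. With $g(t)=\Pr(C_i\ge t)$, the weight $w_i$ estimates $\delta_i/g(Y_i)$.

\subsection{The estimator}
The first stage is the unweighted fitted value with the own observation removed,
$$\widetilde X_j=\sum_{i\ne j}P_{ij}X_i .$$
\citet{beyhum} mentions the possibility of an unweighted first stage but does not pursue it. Theorem \ref{lower} below shows that this choice affects the rate of convergence. In the second stage, we set $U_j(\beta)=Y_j-X_j^\top\beta$ and $S(\beta)=\sum_jw_j\widetilde X_jU_j(\beta)$, and solve $S(\beta)=0$. This gives
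\begin{equation}\label{est}
\widehat\beta=\widehat J^{-1}\sum_{j=1}^nw_j\widetilde X_jY_j,\qquad \widehat J=\sum_{j=1}^nw_j\widetilde X_jX_j^\top .
\end{equation}
We denote by $\widehat\beta_{\rm 2SLS}$ the estimator of \citet{beyhum}, that is, 2SLS with weights $w_i$ in both stages.

\section{Asymptotic properties}
\subsection{Consistency}
Let $G$ be the distribution function of $C_i$. Define the measure $d\nu(t)=dG(t)/\{g(t)g(t+)\}$ on $\{t:g(t+)>0\}$. It satisfies $\nu((-\infty,t))=1/g(t)-1$ whenever $g(t)>0$. Put
$$\omega_i=\Var(U_i)+\int\Var(U_i\mid T_i>t)\Pr(T_i>t)\,d\nu(t).$$
Let $\D$ be the $\sigma$-field generated by $\{T_i,X_i,Z_i\}_{i=1}^n$.

\begin{Assumption}[Censoring]\label{cens}\
\begin{itemize}
\item[(i)] $C_1,\dots,C_n$ are i.i.d.\ and independent of $\D$, and $g(T_i)>0$ almost surely.
\item[(ii)] Under Assumption \ref{few}, $G$ does not depend on $n$ and $\E[\|Z\|^2U^2/g(T)]<\infty$.
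\item[(iii)] Under Assumption \ref{many}, there are $\pi_n\in(0,1]$ such that $\pi_n\omega_i\ge c$ and the variables
$$\Theta_i=\pi_n(1+U_i^2+\|X_i\|^2)/g(T_i),\qquad i\le n,\ n\ge1,$$
are uniformly integrable.
\end{itemize}
\end{Assumption}
Condition (i) includes independence from the instruments.\footnote{\citet{beyhum} lists only $(T,X)$ in his independence condition, but his argument needs $Z$ too, and we read it in this way. For instance, let $X=1$, let $T$ and $C$ be independent and uniform on $[-1,1]$ and $[-2,2]$, and let $Z=1_{\{C<-1/2\}}$. Then $\beta_0=0$, while $\widehat\beta_{\rm 2SLS}<-1/2$. His asymptotic variance also presupposes $\E\|ZU\|^2<\infty$.} Under the sufficient follow-up condition of \citet{beyhum}, $g(T_i)$ is bounded away from zero. Then (ii) only asks for $\E\|ZU\|^2<\infty$, and (iii) holds with $\pi_n=1$. In general the outcome may be unbounded. Since $\omega_i\le\E[U_i^2/g(T_i)]$, condition (iii) implies that $\omega_i$ has exact order $1/\pi_n$. In Section \ref{example}, $\pi_n$ is the order of the probability of being uncensored.

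\begin{Theorem}\label{const}
Let Assumption \ref{cens} hold. Under Assumption \ref{few}, $\widehat\beta-\beta_0=O_P(n^{-1/2})$. Under Assumption \ref{many} and \eqref{eps}, $\widehat\beta-\beta_0=O_P(\varepsilon_n)$.
\end{Theorem}

\subsection{Asymptotic normality}
With few instruments, let $\Gamma=\E[ZZ^\top]^{-1}\E[ZX^\top]$, $W=(\Gamma^\top\E[ZZ^\top]\Gamma)^{-1}\Gamma^\top$ and $\Sigma=W\Sigma_\Psi W^\top$, where
$$\Sigma_\Psi=\Var(ZU)+\int\Var(ZU\mid T>t)\Pr(T>t)\,d\nu(t).$$
With many instruments, let $\bar n(t)=\sum_j\Pr(T_j>t)$ and $e(t)=\sum_j\E[\widetilde X_jU_j1_{\{T_j>t\}}]$. With $0/0=0$, set
\begin{align*}
\phi_n(t)&=\sum_j\E\left[\widetilde X_j\widetilde X_j^\top U_j^21_{\{T_j>t\}}\right]-\frac{e(t)e(t)^\top}{\bar n(t)},\\
\Omega_n&=\Var\Big(\sum_j\widetilde X_jU_j\Big)+\int\phi_n(t)\,d\nu(t),\qquad\Sigma_n=H^{-1}\Omega_nH^{-1}.
\end{align*}
Part (ii) of the next theorem is our main result.

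\begin{Theorem}\label{AN}
Let Assumption \ref{cens} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{few}, $\sqrt n(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\sqrt n(\widehat\beta-\widehat\beta_{\rm 2SLS})=o_P(1)$.
\item[(ii)] Under Assumption \ref{many} and \eqref{eps}, $\|\Sigma_n\|$ has exact order $\varepsilon_n^2$ and
$$\Sigma_n^{-1/2}(\widehat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_K).$$
\end{itemize}
\end{Theorem}

\subsection{Estimation of the asymptotic variance}
One formula serves in both settings, and it does not involve $r_n$ or $\pi_n$. For scalars or vectors $a=(a_1,\dots,a_n)$, write $x^{\otimes2}=xx^\top$ and
$$
\widehat V(a)=\sum_{i=1}^nw_i^2a_i^{\otimes2}-\widehat\Delta(a),\qquad
\widehat\Delta(a)=\sum_{i=1}^{n-1}\frac{1-\delta_{(i)}}{(n-i)(n-i+1)}\Big(\sum_{j>i}w_{(j)}a_{(j)}\Big)^{\otimes2}.
$$
The term $\widehat\Delta$ accounts for the estimation of the weights. Let
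\begin{equation}\label{Omegahat}
\widehat\Omega(\beta)=\widehat V\big(\{\widetilde X_iU_i(\beta)\}_{i=1}^n\big)+\sum_{i\ne j}P_{ij}^2w_iw_jU_i(\beta)U_j(\beta)X_iX_j^\top
\end{equation}
and $\widehat\Sigma=\widehat J^{-1}\widehat\Omega(\widehat\beta)(\widehat J^{-1})^\top$. The double sum is a weighted version of the correction in \citet{chao}.

\begin{Theorem}\label{var}
Let Assumption \ref{cens} hold.
\begin{itemize}
\item[(i)] Under Assumption \ref{few}, $n\widehat\Sigma=\Sigma+o_P(1)$.
\item[(ii)] Under Assumption \ref{many} and \eqref{eps}, $\Sigma_n^{-1/2}\widehat\Sigma\Sigma_n^{-1/2}=I_K+o_P(1)$.
\item[(iii)] Under Assumption \ref{many}, if $\pi_n\max(r_n,L)\to\infty$, then $S(\beta_0)^\top\widehat\Omega(\beta_0)^{-1}S(\beta_0)\xrightarrow{d}\chi^2_K$.
\end{itemize}
\end{Theorem}
The usual $t$ and Wald procedures are therefore valid, provided in case (i) that $\Sigma$ is invertible. Part (iii) is a censored counterpart of the jackknife score test of \citet{mo}. It applies even with irrelevant instruments, as long as $\pi_nL\to\infty$.

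\subsection{Optimality}
Theorem \ref{const} holds along every sequence of models satisfying the assumptions. The following finite sample bound matches it.

\begin{Theorem}\label{lower}
For each $M_0\ge1$ there is $c_0>0$ with the following property. Let $1\le L\le n/2$, $0<r\le n$ and $0<\pi\le1$, and let $G$ be any censoring law with $\pi\le g(1)\le g(-1)\le M_0\pi$. There is a finite family $\mathcal P$ of models with $K=1$, the same $L$ instruments, censoring law $G$, $r_n=r$ and $\pi_n=\pi$, which satisfy Assumptions \ref{many} and \ref{cens} uniformly for given $M_0$, such that:
\begin{itemize}
\item[(i)] every estimator $\widetilde\beta$, even if it uses $G$, satisfies
$$\max_{\mathcal P}\ \Pr\left(|\widetilde\beta-\beta_0|\ge c_0\min\left\{1,\sqrt{\frac{r+L}{\pi r^2}}\right\}\right)\ge\frac14;$$
\item[(ii)] if $\widetilde\beta$ depends on the data only through $\{Y_i,\delta_i,\delta_iX_i,Z_i\}_{i=1}^n$, the same bound holds with $L$ replaced by $\min(n,L/\pi)$.
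\end{itemize}
\end{Theorem}
Hence \eqref{eps} is necessary for uniformly consistent estimation. Part (ii) covers all estimators built from Kaplan-Meier weighted moments, including $\widehat\beta_{\rm 2SLS}$ and its jackknife versions. For $\pi=n^{-1/2}$, $L=\lfloor n^{1/2}\rfloor$ and $r=n^{2/3}$, none of them is uniformly consistent, whereas $\widehat\beta$ converges at rate $n^{-1/12}$.

\section{An example}\label{example}
We adapt the simulation design of \citet{beyhum} to a judge design that can be analyzed exactly. There are $L=n/2$ judges, with $L$ even and two cases per judge. The instruments are the judge indicators. Let $\mu_i=1$ for the cases of half of the judges and $\mu_i=-1$ for the others, and
$$T_i=0.5+X_{1i}+U_i,\qquad X_{1i}=\mu_i+V_i,\qquad U_i=V_i+E_i,$$
where the $V_i$ and $E_i$ are independent and uniform on $[-1,1]$. The variable $C_i-\rho_n$ is unit exponential, with $\rho_n\le0$. The outcome lies in $(-5,5)$, where $g$ has exact order $\pi_n=e^{\rho_n}$, and $\omega_i\ge\Var(U_i)/g(-5)$. Thus Assumptions \ref{many} and \ref{cens} hold. Moreover $H=(n/2)I_2$, so that $\varepsilon_n^2=4/(\pi_nn)$. Our estimator is asymptotically normal as soon as the expected number of uncensored outcomes, which has order $\pi_nn$, diverges.

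Suppose in addition that $\pi_n^2n\to0$. With probability tending to one, no judge has two uncensored cases. The weighted first stage, computed with a generalized inverse, then fits perfectly, and $\widehat\beta_{\rm 2SLS}$ is the weighted least squares estimator. By Lemma \ref{clt} below, its slope converges to $1+(1/3)/(4/3)=5/4$ instead of $1$.

\section{Conclusion}
Censored observations are fully informative about the first stage. Using them, and leaving out the own observation, yields a closed-form estimator that is asymptotically normal at the minimax rate, jointly in the number of instruments, their strength and the amount of censoring. Our optimality statement concerns rates and not the constant in the asymptotic variance. Covariate-dependent censoring and a growing number of regressors are not covered.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
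We write $\E_*$ for expectation given $\D$. A nonnegative variable whose $\E_*$ is $o_P(1)$, or $O_P(1)$, has the same property. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the bounds in the assumptions.

\subsection*{Two lemmas on Kaplan-Meier weights}
Only Assumption \ref{cens} (i) is used in this subsection. Condition on $\D$ and relabel the units so that $T_1\ge\dots\ge T_n$. Set $T_{n+1}=-\infty$, $p_k=g(T_k)$, $p_{n+1}=1$, and
\begin{gather*}
\theta_k=\frac{p_k}{p_{k+1}},\qquad d_k=\frac1{p_k}-\frac1{p_{k+1}},\qquad\xi_j=\frac{\delta_j}{p_j},\qquad I_{jk}=1_{\{C_j\ge T_k\}},\\
R_k=\sum_{j\le k}I_{j,k+1},\qquad D_k=\sum_{j\le k}I_{jk},\qquad\widehat g_k=\prod_{l=k}^n\frac{D_l}{R_l}.
\end{gather*}
In the product, $D_l/R_l$ is read as $\theta_l$ if $R_l=0$, and $\widehat g_{n+1}=1$. Note that $D_k\le R_k\le D_{k+1}$. There are $R_k-D_k$ censored observations in $[T_{k+1},T_k)$. If there are any, they have consecutive ranks and are followed by exactly $D_k$ observations. The product in \eqref{weights} and the sum in $\widehat\Delta$ therefore telescope. We obtain $w_j=1/\widehat g_j$ when $\delta_j=1$ and, for scalar $a_j$,
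\begin{equation}\label{Delta}
\widehat\Delta(a)=\sum_{k:D_k>0}\Big(\frac1{D_k}-\frac1{R_k}\Big)\Big(\sum_{j\le k}w_ja_j\Big)^2 .
\end{equation}
We reveal the indicators $I_{jk}$ in the order $k=n,\dots,1$. Given the past, each of the $R_k$ units at risk at step $k$ is retained independently with probability $\theta_k$. Given also $D_k$, the retained units form a uniform subset of that size.

\begin{Lemma}\label{basic}\
\begin{itemize}
\item[(a)] $\E_*w_i\le1$, and $\E_*[w_iw_j]\le1$ for $i\ne j$.
\item[(b)] Let $\lambda_n\to\infty$ be deterministic. Let $\kappa$ be the smallest $k\le n$ with $kp_k\ge\lambda_n$, or $n+1$ if there is none. Then $\sum_{j<\kappa}p_j\le\lambda_n$ and
$$\max_{\kappa\le k\le n}\left(\Big|\frac{\widehat g_k}{p_k}-1\Big|+\Big|\frac{D_k}{kp_k}-1\Big|+\Big|\frac{R_k}{kp_{k+1}}-1\Big|\right)=o_P(1).$$
\item[(c)] For all real $a_1,\dots,a_n$, both $\widehat\Delta(a)$ and $\widehat V(a)$ lie in $[0,\sum_jw_j^2a_j^2]$.
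\end{itemize}
\end{Lemma}

\noindent\emph{Proof.} (a) The weight $w_j$ is the product over $k=n,\dots,j$ of $I_{jk}R_k/D_k$, read as zero if $I_{jk}=0$. Take $s\in\{1,2\}$ units at risk at step $k$. Given the past and $D_k$, the product of their factors has mean $(R_k/D_k)^s\binom{D_k}{s}/\binom{R_k}{s}\le1$ if $D_k\ge s$, and mean zero otherwise. Iterate over $k$.

(b) The sequence $p_k$ is nondecreasing, which gives the first claim. Assume $\kappa\le n$. As is classical \citep[see][]{gill}, $\widehat g_k/p_k$ is a martingale. It starts at $1$, and its increment at step $k$ has conditional variance
$$\Big(\frac{\widehat g_{k+1}}{p_{k+1}}\Big)^2\frac{1-\theta_k}{\theta_k}\frac{1_{\{R_k>0\}}}{R_k}.$$
Since $R_k$ is binomial, $\E_*[1_{\{R_k>0\}}/R_k]\le2\E_*[1/(R_k+1)]\le2/(kp_{k+1})$. Stop the martingale when it first exceeds $2$. Its variance at step $\kappa$ is then at most $8\sum_{k\ge\kappa}d_k/k\le8/\lambda_n$, and Doob's inequality handles the first ratio.

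Next, the counts $R_l,D_l$, $l\ge k$, are symmetric functions of $C_1,\dots,C_k$. Given these counts, $R_{k-1}=D_k-I_{kk}$ thus has mean $(k-1)D_k/k$. Hence
$$1=\frac{R_n}{np_{n+1}},\ \frac{D_n}{np_n},\ \frac{R_{n-1}}{(n-1)p_n},\ \dots,\ \frac{D_\kappa}{\kappa p_\kappa}$$
is a martingale in its own filtration. Its last term has variance at most $1/\lambda_n$, so Doob's inequality applies again.

(c) If $D_k>0$, then $\sum_{j\le k}w_j\le D_k/\widehat g_k$. This follows by induction from $D_k=\delta_k+R_{k-1}$, since $R_{k-1}/\widehat g_k=D_{k-1}/\widehat g_{k-1}$ when $D_{k-1}>0$, and $w_1=\dots=w_{k-1}=0$ otherwise. By \eqref{Delta} and the Cauchy-Schwarz inequality,
$$0\le\widehat\Delta(a)\le\sum_{k:D_k>0}\Big(\frac1{\widehat g_k}-\frac1{\widehat g_{k+1}}\Big)\sum_{j\le k}w_ja_j^2=\sum_jw_j(w_j-1)a_j^2 .$$
This proves (c).\proofend

\medskip
For real $a_j$, let $\bar a_k=k^{-1}\sum_{j\le k}a_j$, $b_k=d_k\sum_{j\le k}(a_j-\bar a_k)^2$ and
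$$B(a)=\sum_kb_k=\int\min_{y\in\R}\sum_j(a_j-y)^21_{\{T_j>t\}}\,d\nu(t).$$
Exchanging the order of summation gives
\begin{equation}\label{Bid}
\sum_ja_j^2+B(a)+\sum_kkd_k\bar a_k^2=\sum_ja_j^2/p_j .
\end{equation}

\begin{Lemma}\label{clt}
Let $a_1,\dots,a_n$ be a triangular array of $\D$-measurable real variables such that, for every $\eta>0$,
\begin{equation}\label{lind}
s_n=\sum_j\frac{a_j^2}{p_j}=O_P(1),\qquad\ell_n(\eta)=\sum_j\frac{a_j^2}{p_j}1_{\{|a_j|>\eta p_j\}}=o_P(1).
\end{equation}
\begin{itemize}
\item[(a)] The sum $\sum_ja_j(w_j-1)$ is $O_P(1)$, and it is $o_P(1)$ if $s_n=o_P(1)$. For every $u\in\R$,
$$\E_*\exp\Big\{\mathrm iu\sum_ja_j(w_j-1)\Big\}=\exp\{-u^2B(a)/2\}+o_P(1).$$
\item[(b)] $\sum_jw_j^2a_j^2=s_n+o_P(1)$ and $\max_jw_j|a_j|=o_P(1)$.
\item[(c)] $\widehat V(a)=\sum_ja_j^2+B(a)+o_P(1)$.
\end{itemize}
\end{Lemma}

\noindent\emph{Proof. Step 1: truncation.} Choose $\eta_n\downarrow0$ so slowly that $\ell_n(\eta_n)=o_P(\eta_n)$. Define $\kappa$ as in Lemma \ref{basic} with $\lambda_n=\eta_n^{-1/2}$. Let $\mathcal J$ be the set of $j$ such that $j<\kappa$ or $|a_j|>\eta_np_j$. Then
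$$\sum_{j\in\mathcal J}|a_j|\le\frac{\ell_n(\eta_n)}{\eta_n}+\eta_n\lambda_n=o_P(1),\qquad\sum_{j\in\mathcal J}\frac{a_j^2}{p_j}\le\ell_n(\eta_n)+\eta_n^2\lambda_n=o_P(1).$$
Lemma \ref{basic} (a) gives $\sum_{\mathcal J}w_j|a_j|=o_P(1)$, and so $\sum_{\mathcal J}w_j^2a_j^2=o_P(1)$. The nonnegative quadratic forms $B$ and $\widehat V$ are dominated by $\sum a_j^2/p_j$ and $\sum w_j^2a_j^2$, respectively. It therefore suffices to prove the lemma when $a_j=0$ on $\mathcal J$, and we may assume $\kappa\le n$. Then
\begin{equation}\label{bounds}
|a_j|\le\eta_np_j,\qquad\bar a_k=0\ \text{ for }k<\kappa,\qquad\bar a_k^2\le s_np_k/k,
\end{equation}
the last bound being the Cauchy-Schwarz inequality.

\emph{Step 2: linearization.} Put
$$\Lambda_k=\sum_{j\le k}(a_j-\bar a_k)\Big(\frac{I_{jk}}{p_k}-\frac{I_{j,k+1}}{p_{k+1}}\Big).$$
These are martingale differences with $\E_*\Lambda_k^2=b_k$. Let $\widehat a_k$ be the mean of the $a_j$ over the $R_k$ units at risk, with $\widehat a_k=\bar a_k$ if $R_k=0$. Define $\widehat\Lambda_k$ like $\Lambda_k$, with $\widehat a_k$ in place of $\bar a_k$. Thus $\widehat\Lambda_k=\sum_{j\le k}(a_j-\widehat a_k)I_{jk}/p_k$. The event $D_\kappa>0$ has probability tending to one. On it, $R_k/\widehat g_{k+1}=D_k/\widehat g_k$ for $k\ge\kappa$, and
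\begin{equation}\label{exact}
\sum_ja_j(w_j-1)=\sum_{k\ge\kappa}\sum_{j\le k}a_j\Big(\frac{I_{jk}}{\widehat g_k}-\frac{I_{j,k+1}}{\widehat g_{k+1}}\Big)=\sum_{k\ge\kappa}\frac{p_k}{\widehat g_k}\widehat\Lambda_k .
\end{equation}
Given the past and $D_k$, the factor $p_k/\widehat g_k$ is known and $\widehat\Lambda_k$ is centered. Also $\E_*\widehat\Lambda_k^2\le b_k$, because $\widehat a_k$ minimizes the sum of squares over the units at risk. By Lemma \ref{basic} (b), there are constants $\gamma_n\to0$ such that $\max_{k\ge\kappa}|p_k/\widehat g_k-1|\le\gamma_n$ with probability tending to one. In $\sum_{k\ge\kappa}(p_k/\widehat g_k-1)\widehat\Lambda_k$, set to zero each multiplier that is undefined or exceeds $\gamma_n$ in absolute value. The result is a martingale with variance at most $\gamma_n^2s_n$. Hence \eqref{exact} equals $\sum_k\widehat\Lambda_k+o_P(1)$.

The variables $\widehat\Lambda_k-\Lambda_k=(\bar a_k-\widehat a_k)(D_k-\theta_kR_k)/p_k$ are also martingale differences. Given $R_k$, the units at risk are a simple random sample from $\{1,\dots,k\}$, so that $\E_*[R_k(\widehat a_k-\bar a_k)^2]\le k^{-1}\sum_{j\le k}(a_j-\bar a_k)^2$. As $\theta_k(1-\theta_k)/p_k^2=d_k/p_{k+1}$, we get
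$$\sum_{k\ge\kappa}\E_*(\widehat\Lambda_k-\Lambda_k)^2\le\sum_{k\ge\kappa}\frac{b_k}{kp_{k+1}}\le\frac{s_n}{\lambda_n}=o_P(1).$$
Therefore $\sum_ja_j(w_j-1)=\sum_k\Lambda_k+o_P(1)$.

\emph{Step 3: proof of (a).} We have $\sum_k\Lambda_k=\sum_j\zeta_j$, where
$$\zeta_j=a_j(\xi_j-1)-\sum_{k\ge j}\bar a_k\Big(\frac{I_{jk}}{p_k}-\frac{I_{j,k+1}}{p_{k+1}}\Big).$$
Given $\D$, the $\zeta_j$ are independent and centered, with total variance $B(a)\le s_n$. The last bracket equals $d_k$ or $0$, except for at most one $k$, where it equals $-1/p_{k+1}$. By \eqref{bounds} and $p_k^{1/2}d_k\le2(p_k^{-1/2}-p_{k+1}^{-1/2})$,
$$|\zeta_j|\le\eta_n+3(s_n/\lambda_n)^{1/2}.$$
So $\sum_j\E_*|\zeta_j|^3=o_P(1)$, and Lyapunov's bound on characteristic functions proves (a).

\emph{Step 4: proof of (b) and (c).} We have $\xi_j|a_j|\le\eta_n$. The sum $\sum_j\xi_j^2a_j^2$ has conditional mean $s_n$ and conditional variance at most $\eta_n^2s_n$. Since $w_j=\xi_j(1+o_P(1))$ uniformly in $j\ge\kappa$, (b) follows.

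View $\widehat\Delta(a)^{1/2}$ in \eqref{Delta} as a weighted Euclidean norm of partial sums. By Lemma \ref{basic} (c), replacing $w_j$ by $\xi_j$ changes it by at most $\{\sum_j(w_j-\xi_j)^2a_j^2\}^{1/2}=o_P(1)$. Replacing then $\xi_j$ by $1$ also changes it by $o_P(1)$. Indeed, the partial sums $\sum_{j\le k}a_j(\xi_j-1)$ vanish for $k<\kappa$ and are uniformly $O_P(1)$ by Kolmogorov's inequality, while $\sum_{k\ge\kappa}(1/D_k-1/R_k)\le1/D_\kappa=o_P(1)$. By Lemma \ref{basic} (b), the square of the resulting norm is $1+o_P(1)$ times
$$\sum_k\bar a_k^2\frac{R_k-D_k}{p_kp_{k+1}}=\sum_j\sum_{k\ge j}\bar a_k^2\frac{I_{j,k+1}-I_{jk}}{p_kp_{k+1}}.$$
The inner sums on the right are conditionally independent and lie in $[0,s_n/\lambda_n]$. Their means add up to $\sum_kkd_k\bar a_k^2\le s_n$, so their total variance is at most $s_n^2/\lambda_n$. Hence $\widehat\Delta(a)=\sum_kkd_k\bar a_k^2+o_P(1)$, and (c) follows from (b) and \eqref{Bid}.\proofend

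\subsection*{The score with many instruments}
In this subsection Assumptions \ref{many} and \ref{cens} hold. We return to the original labels, keeping the notation $p_j=g(T_j)$ and $\xi_j=\delta_j/p_j$, and we write $\pi=\pi_n$. Let $A$ be $P$ with its diagonal set to zero. Then $\|A\|\le1$, $\sum_jA_{ij}^2=h_i(1-h_i)$ and $\sum_ih_i=L$. Let $m$ be the matrix with rows $m_i^\top$, and
$$Q=H+(M+1)LI_K,\qquad q=\lambda_{\min}(Q)=r_n+(M+1)L.$$
Since $\|m_i\|^2\le M$, we have $m^\top Pm+LI_K\preceq Q\preceq m^\top Pm+(M+1)LI_K$. In particular $q\ge\max(r_n,L)$.

Take any deterministic sequence $\alpha\in\R^K$ with $\alpha^\top Q\alpha=1$, so that $\|\alpha\|^2\le1/q\le1/L$. Put $x_j=\alpha^\top\widetilde X_j$, $\mu_j=\E x_j$ and $v_i=\alpha^\top(X_i-m_i)$. Then $x_j=\mu_j+\sum_iA_{ij}v_i$ is independent of $(T_j,X_j)$. We need three preliminary facts.

The first is
\begin{equation}\label{mom}
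\sum_j\E x_j^2\asymp1,\qquad\sum_j\E x_j^4\lesssim1/q .
\end{equation}
Indeed, $\sum_j\E x_j^2=\|Am\alpha\|^2+\sum_ih_i(1-h_i)\E v_i^2$ and $\|(A-P)m\alpha\|^2\lesssim L\|\alpha\|^2$. Hence $\sum_j\E x_j^2+L\|\alpha\|^2\asymp\alpha^\top Q\alpha=1$. Split $\alpha$ into $(\alpha_1,\alpha_2)$ like $X_i$. Assumption \ref{many} gives $\sum_ih_i(1-h_i)\E v_i^2\gtrsim L\|\alpha_1\|^2$. Because $P$ leaves the exogenous regressors unchanged, it also gives $\|Am\alpha\|\ge\sqrt n(c^{3/2}\|\alpha_2\|-M^{1/2}\|\alpha_1\|)$. As $L\le n$, we obtain $L\|\alpha\|^2\lesssim\sum_j\E x_j^2$, which proves the first part of \eqref{mom}. The second follows from $|\mu_j|\lesssim\|\alpha\|$ and $\E(x_j-\mu_j)^4\lesssim\|\alpha\|^4h_j^2$.

Second, let $N$ be symmetric with zero diagonal, and let the pairs $(f_i,f_i')$ be independent and square integrable. Separating linear and degenerate terms gives
\begin{align}
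\Var\Big(\sum_{i,j}N_{ij}f_if_j'\Big)\lesssim{}&\sum_i\left\{\Var(f_i)(N\E f')_i^2+\Var(f_i')(N\E f)_i^2\right\}\nonumber\\
&+\sum_{i,j}N_{ij}^2\Var(f_i)\Var(f_j').\label{bil}
\end{align}

Third, if $f_j$ is a function of $(T_j,X_j)$ with $\E f_j^2\lesssim1$, then
\begin{equation}\label{ES}
\Var\Big(\sum_jx_j^2f_j\Big)\lesssim1/q .
\end{equation}
To see this, subtract $\sum_{j\ne i}(x_j-A_{ij}v_i)^2f_j$, which does not depend on unit $i$. The difference is
$$x_i^2f_i+2v_i\sum_jA_{ij}(x_j-A_{ij}v_i)f_j+v_i^2\sum_jA_{ij}^2f_j .$$
The sum in the middle term is the conditional mean of $\sum_jA_{ij}x_jf_j$ given the units other than $i$. By the Efron-Stein and Jensen inequalities and $\|A\|\le1$, the variance is at most a constant times $\sum_i\E x_i^4+\|\alpha\|^2\sum_j\E x_j^2+L\|\alpha\|^4\lesssim1/q$.

\begin{Lemma}\label{score}
Suppose that $\pi q\to\infty$. Then:
\begin{itemize}
\item[(a)] the array $\sqrt\pi x_jU_j$ and each coordinate of the array $\sqrt\pi x_jX_j$ satisfy \eqref{lind};
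\item[(b)] $\pi\alpha^\top\Omega_n\alpha\asymp1$ and $\alpha^\top S(\beta_0)/(\alpha^\top\Omega_n\alpha)^{1/2}\xrightarrow{d}\mathcal N(0,1)$;
\item[(c)] $\pi\alpha^\top\{\widehat\Omega(\beta_0)-\Omega_n\}\alpha=o_P(1)$.
\end{itemize}
\end{Lemma}

\noindent\emph{Proof.} (a) For each of these arrays, $a_j^2/p_j\le x_j^2\Theta_j$ and $|a_j|/p_j\le|x_j|\Theta_j/\sqrt\pi$. By independence and \eqref{mom}, $\E s_n\lesssim1$ and, for any $\tau>0$,
$$\E\ell_n(\eta)\lesssim\max_j\E[\Theta_j1_{\{\Theta_j>\tau\}}]+\frac{\tau^3}{\eta^2\pi q}.$$
Let $n\to\infty$ and then $\tau\to\infty$.

(b) From now on $a_j=\sqrt\pi x_jU_j$ and $S_0=\sum_jx_jU_j$, so that
\begin{equation}\label{split}
\sqrt\pi\,\alpha^\top S(\beta_0)=\sqrt\pi S_0+\sum_ja_j(w_j-1).
\end{equation}

\emph{Order of the variance.} A direct computation gives
\begin{equation}\label{varS}
\Var(S_0)=\sum_j\E x_j^2\,\E U_j^2+\sum_{i,j}A_{ij}^2\E[v_iU_i]\E[v_jU_j].
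\end{equation}
By Assumption \ref{many}, $\E[v_iU_i]^2\le(1-c')\E v_i^2\,\E U_i^2$ for a constant $c'>0$. The second sum is thus at most $(1-c')\sum A_{ij}^2\E v_i^2\,\E U_j^2$ in absolute value, which is at most $1-c'$ times the first sum. Moreover, conditioning on $x_j$,
\begin{align*}
\alpha^\top\phi_n(t)\alpha&=\min_y\sum_j\E[(x_jU_j-y)^21_{\{T_j>t\}}]\\
&\ge\sum_j\E x_j^2\,\Var(U_j\mid T_j>t)\Pr(T_j>t).
\end{align*}
Taking $y=0$ for an upper bound, we get
$$1\lesssim\sum_j\E x_j^2\,\pi\omega_j\lesssim\pi\alpha^\top\Omega_n\alpha\lesssim\sum_j\E x_j^2\,\E\Theta_j\lesssim1 .$$

\emph{The first term of \eqref{split}.} We have $S_0=\sum_j\mu_jU_j+\sum_{i,j}A_{ij}v_iU_j$. Replace the pairs $(U_j,v_j)$ one at a time by independent centered Gaussian pairs with the same covariances. At each stage $S_0$ is affine in the pair being replaced, and the part involving pair $j$ has third absolute moment $\lesssim(|\mu_j|+\|\alpha\|h_j^{1/2})^3$. These bounds sum to $O(\|\alpha\|)$. By Taylor's formula, the characteristic function changes by $o(1)$, uniformly on bounded sets.

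The Gaussian version is a centered polynomial of degree two in independent standard normal variables, and its quadratic part has operator norm $O(\|\alpha\|)$. After a rotation it reads $\sum_k\{c_kN_k+c_k'(N_k^2-1)\}$, with independent standard normal $N_k$ and $\max_k|c_k'|\to0$. The logarithm of its characteristic function is
$$\sum_k\left\{-\mathrm iuc_k'-\frac12\log(1-2\mathrm iuc_k')-\frac{u^2c_k^2}{2(1-2\mathrm iuc_k')}\right\}.$$
As $\Var(S_0)=\sum_k(c_k^2+2c_k'^2)\lesssim1$, we conclude that, uniformly for bounded $u$,
\begin{equation}\label{cf}
\E e^{\mathrm iuS_0}=e^{-u^2\Var(S_0)/2}+o(1).
\end{equation}

\emph{The second term of \eqref{split}.} We claim that
\begin{equation}\label{Blim}
B(a)=\pi\int\alpha^\top\phi_n(t)\alpha\,d\nu(t)+o_P(1).
\end{equation}
For $k=0,1,2$, let $F_k(t)=\sum_j(x_jU_j)^k1_{\{T_j>t\}}$, and let $\Phi=F_2-F_1^2/F_0$, with $0/0=0$. Then $B(a)=\pi\int\Phi\,d\nu$, $0\le\Phi\le F_2$ and $0\le\alpha^\top\phi_n\alpha\le\E F_2$. By \eqref{mom}, \eqref{bil}, \eqref{ES} and the Cauchy-Schwarz inequality, uniformly in $t$,
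\begin{gather*}
\E F_2\lesssim\min\{1,(\bar n(t)/q)^{1/2}\},\qquad(\E F_1)^2\le\bar n(t)\E F_2,\qquad\E F_0=\bar n(t),\\
\Var F_2\lesssim1/q,\qquad\Var F_1\lesssim1+\bar n(t)/q,\qquad\Var F_0\le\bar n(t).
\end{gather*}
Consider a sequence $t_n$. If $\bar n(t_n)$ is bounded, then $\E F_2(t_n)\to0$. If $\bar n(t_n)\to\infty$, then $F_2$, $F_1/\sqrt{\bar n}$ and $F_0/\bar n$, evaluated at $t_n$, differ from their bounded means by $o_P(1)$, and $\Phi(t_n)$ is bounded in $L^2$. Passing to subsequences shows that
$$\sup_t\E|\Phi(t)-\alpha^\top\phi_n(t)\alpha|\to0 .$$
The set $\mathcal T=\{t:\pi\le\tau g(t+)\}$ satisfies $\pi\nu(\mathcal T)\le\tau$. If $t\notin\mathcal T$, then $T_j>t$ implies $\Theta_j>\tau$, so that
$$\pi\int_{\mathcal T^c}\E F_2\,d\nu\lesssim\max_j\E[\Theta_j1_{\{\Theta_j>\tau\}}].$$
Letting $n\to\infty$ and then $\tau\to\infty$ proves \eqref{Blim}.

Now condition on $\D$ in \eqref{split}. By Lemma \ref{clt} (a), \eqref{Blim} and \eqref{cf}, the characteristic function of \eqref{split} equals $\exp(-u^2\pi\alpha^\top\Omega_n\alpha/2)+o(1)$. This proves (b).

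(c) The formula \eqref{Omegahat} involves $U_i(\beta_0)$ only for uncensored units, for which it equals $U_i$. By Lemma \ref{clt} (c), \eqref{ES} and \eqref{Blim},
$$\widehat V(a)=\pi\sum_j\E x_j^2\,\E U_j^2+\pi\int\alpha^\top\phi_n\alpha\,d\nu+o_P(1).$$
Put $f_i=\alpha^\top X_iU_i$, so that $\E f_i=\E[v_iU_i]$ and $\E f_i^2\lesssim1/q$. In view of \eqref{varS}, it remains to show that
\begin{equation}\label{cross}
\pi\sum_{i,j}A_{ij}^2(w_iw_jf_if_j-\E f_i\,\E f_j)=o_P(1).
\end{equation}
We have $\E[|f_i|1_{\{\Theta_i>\tau\}}]\lesssim(q\tau)^{-1/2}$ and $\sum A_{ij}^2\le q$. By Lemma \ref{basic} (a), replacing $f_i$ by $f_i1_{\{\Theta_i\le\tau\}}$ changes \eqref{cross} by $O(\tau^{-1/2})$ in $L^1$. We may therefore make this replacement with $\tau$ fixed. Then $\E[f_i^2/p_i]\lesssim\tau/(\pi q)$.

Apply Lemma \ref{basic} (b) with $\lambda_n=\sqrt q$. It yields a $\D$-measurable set $\mathcal K$ with $\sum_{\mathcal K}p_i\le\sqrt q$, outside which $w_i=\xi_i(1+o_P(1))$ uniformly. Let $y_i=\sum_jA_{ij}^2|f_j|$. It is independent of unit $i$, and $\E y_i^2\lesssim h_i^2/q$. By Lemma \ref{basic} (a) and the Cauchy-Schwarz inequality,
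\begin{align*}
\pi\,\E\sum_{i\in\mathcal K}\sum_jA_{ij}^2(w_iw_j+\xi_i\xi_j)|f_if_j|
&\le2\pi q^{1/4}\Big(\sum_i\E[f_i^2/p_i]\,\E y_i^2\Big)^{1/2}\\
&\lesssim\tau^{1/2}q^{-1/4}\to0 .
\end{align*}
Also $\sum A_{ij}^2\xi_i\xi_j|f_if_j|=O_P(1)$. Hence $w_iw_j$ can be replaced by $\xi_i\xi_j$ in \eqref{cross}. The variables $\xi_if_i$ are independent, with means $\E f_i$ and second moments $\E[f_i^2/p_i]$. The resulting sum is centered and, by \eqref{bil}, its variance is $O(L/q^2)=o(1)$.\proofend

\subsection*{Proof of Theorems \ref{const} and \ref{AN}}
In both settings, $\widehat J(\widehat\beta-\beta_0)=S(\beta_0)$.

\medskip\noindent\emph{Many instruments.} Condition \eqref{eps} implies $\pi q\ge\pi r_n\to\infty$ and $q/r_n^2\asymp\pi\varepsilon_n^2$. Set
$$S_*=\sqrt\pi\,Q^{-1/2}S(\beta_0),\qquad\Omega_*=\pi Q^{-1/2}\Omega_nQ^{-1/2}.$$
Lemma \ref{score} (b) holds for every admissible sequence $\alpha$. Hence the eigenvalues of $\Omega_*$ are bounded away from $0$ and $\infty$ and, by the Cram\'er-Wold device, $\Omega_*^{-1/2}S_*\xrightarrow{d}\mathcal N(0,I_K)$.

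We show that $\mathcal E_n=Q^{-1/2}(\widehat J-H)H^{-1}Q^{1/2}$ is $o_P(1)$. Each entry has the form $\alpha^\top(\widehat J-H)\widetilde\alpha$, where $\alpha^\top Q\alpha=1$ and $\widetilde\alpha$ is a column of $H^{-1}Q^{1/2}$. As $Q$ and $H$ differ by a positive multiple of $I_K$,
$$\|\widetilde\alpha\|^2\le q/r_n^2,\qquad\|Am\widetilde\alpha\|^2\lesssim\widetilde\alpha^\top Q\widetilde\alpha\le q^2/r_n^2 .$$
By Lemmas \ref{score} (a) and \ref{clt} (a),
$$\sum_j(w_j-1)x_jX_j^\top\widetilde\alpha=O_P(\|\widetilde\alpha\|/\sqrt\pi)=O_P(\varepsilon_n).$$
The sum $\sum_jx_jX_j^\top\widetilde\alpha$ has mean $\alpha^\top H\widetilde\alpha$. By \eqref{bil}, its variance is at most a constant times
$$\|\alpha\|^2\|Am\widetilde\alpha\|^2+\|\widetilde\alpha\|^2\|Am\alpha\|^2+L\|\alpha\|^2\|\widetilde\alpha\|^2\lesssim q/r_n^2\to0 .$$
So $\mathcal E_n=o_P(1)$, and $\widehat J$ is invertible with probability tending to one. With $\Upsilon_n=\sqrt\pi\,Q^{-1/2}H$, we have
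\begin{equation}\label{final}
\Upsilon_n(\widehat\beta-\beta_0)=(I_K+\mathcal E_n)^{-1}S_*,\qquad\Upsilon_n\Sigma_n\Upsilon_n^\top=\Omega_*,\qquad\|\Upsilon_n^{-1}\|\asymp\varepsilon_n .
\end{equation}
This gives the rate and $\|\Sigma_n\|\asymp\varepsilon_n^2$. It also gives the normal limit, because $\Sigma_n^{-1/2}\Upsilon_n^{-1}\Omega_*^{1/2}$ is a deterministic orthogonal matrix.

\medskip\noindent\emph{Few instruments.} For an integrable $f_j=f(T_j,X_j,Z_j)$,
\begin{equation}\label{lln}
n^{-1}\sum_jw_jf_j=\E f+o_P(1),\qquad n^{-2}\sum_jw_j^2f_j^2=o_P(1).
\end{equation}
Indeed, Lemma \ref{clt} applies to $a_j=n^{-1}f_j1_{\{|f_j|\le\tau p_j\}}$, for which $s_n=o_P(1)$. By Lemma \ref{basic} (a), the remainder $n^{-1}\sum_jw_j|f_j|1_{\{|f_j|>\tau p_j\}}$ has an arbitrarily small mean when $\tau$ is large.

Fix $z\in\R^L$ and let $a_j=n^{-1/2}z^\top Z_jU_j$. Condition \eqref{lind} holds by dominated convergence. For each $t$, the integrand of $B(a)$ converges to $\Var(z^\top ZU\mid T>t)\Pr(T>t)$ by the law of large numbers. It is bounded by $\sum_ja_j^21_{\{T_j>t\}}$, which is uniformly integrable, so the convergence holds in $L^1$. The mean of this bound does not depend on $n$ and is $\nu$-integrable. By dominated convergence, $B(a)=z^\top\{\Sigma_\Psi-\Var(ZU)\}z+o_P(1)$. Lemma \ref{clt} and the ordinary central limit theorem for $\sum_ja_j$ now give
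\begin{equation}\label{fixedclt}
n^{-1/2}\sum_jw_jZ_jU_j\xrightarrow{d}\mathcal N(0,\Sigma_\Psi),\qquad n^{-1}\widehat V(\{Z_jU_j\})=\Sigma_\Psi+o_P(1),
\end{equation}
as well as $\max_jw_j\|Z_jU_j\|=o_P(\sqrt n)$.

Let $\widehat\Gamma=\Gamma+o_P(1)$ be the unweighted least squares coefficient of $X$ on $Z$. Then $\widetilde X_j=\widehat\Gamma^\top Z_j-h_jX_j$. Uniformly in $j$, $h_j\le O_P(1)\|Z_j\|^2/n=o_P(1)$. Therefore
\begin{equation}\label{lev}
\begin{aligned}
\frac1{\sqrt n}\sum_jw_jh_j\|X_j\||U_j|&\le O_P(1)\max_j\frac{w_j\|Z_jU_j\|}{\sqrt n}\cdot\frac1n\sum_j\|Z_j\|\|X_j\|=o_P(1),\\
\frac1n\sum_jw_jh_j\|X_j\|^2&=o_P(1).
\end{aligned}
\end{equation}
By \eqref{lln} and \eqref{lev}, $\widehat J/n=\Gamma^\top\E[ZZ^\top]\Gamma+o_P(1)$ and
$$\sqrt n(\widehat\beta-\beta_0)=Wn^{-1/2}\sum_jw_jZ_jU_j+o_P(1).$$
Applying \eqref{lln} to $ZZ^\top$ and $ZX^\top$ gives the same expansion for $\widehat\beta_{\rm 2SLS}$. We conclude with \eqref{fixedclt}.\proofend

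\subsection*{Proof of Theorem \ref{var}}
Let $\widehat U_j=U_j-X_j^\top(\widehat\beta-\beta_0)$. It equals $U_j(\widehat\beta)$ whenever $w_j\ne0$.

(i) By \eqref{lev} and Theorem \ref{const}, $t_n=n^{-1/2}\sum_jw_jh_j\|X_j\||\widehat U_j|=o_P(1)$. Since $P_{ij}^2\le h_ih_j$, the double sum in $\widehat\Omega(\widehat\beta)/n$ has norm at most $t_n^2$. By \eqref{lln},
$$\frac1n\sum_jw_j^2\|\widetilde X_j\widehat U_j-\widehat\Gamma^\top Z_jU_j\|^2\le2t_n^2+O_P(n^{-2})\sum_jw_j^2\|Z_j\|^2\|X_j\|^2=o_P(1).$$
Lemma \ref{basic} (c) and \eqref{fixedclt} then give $\widehat\Omega(\widehat\beta)/n=\Gamma^\top\Sigma_\Psi\Gamma+o_P(1)$, which proves (i).

(ii) Let $\alpha^\top Q\alpha=1$. By Lemmas \ref{score} (a) and \ref{clt} (b),
$$\pi\sum_jw_j^2x_j^2(\widehat U_j-U_j)^2=O_P(\|\widehat\beta-\beta_0\|^2)=o_P(1).$$
By Lemma \ref{basic} (c), the first term of $\pi\alpha^\top\widehat\Omega(\beta)\alpha$ thus changes by $o_P(1)$ when $\beta_0$ is replaced by $\widehat\beta$. The second term changes by at most
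$$o_P(1)\,\|\alpha\|^2\sum_{i,j}A_{ij}^2w_iw_j(U_i^2+\|X_i\|^2)(U_j^2+\|X_j\|^2).$$
This is $o_P(1)$ by Lemma \ref{basic} (a) and $L\|\alpha\|^2\le1$. Together with Lemma \ref{score} (c) and polarization, we obtain
$$\widehat\Omega_*=\pi Q^{-1/2}\widehat\Omega(\widehat\beta)Q^{-1/2}=\Omega_*+o_P(1).$$
Since $\Upsilon_n\widehat\Sigma\Upsilon_n^\top=(I_K+\mathcal E_n)^{-1}\widehat\Omega_*(I_K+\mathcal E_n^\top)^{-1}$, the claim follows from \eqref{final}.

(iii) Lemma \ref{score} only requires $\pi q\to\infty$, which holds because $q\ge\max(r_n,L)$. Its parts (b) and (c) give $\Omega_*^{-1/2}S_*\xrightarrow{d}\mathcal N(0,I_K)$ and $\pi Q^{-1/2}\widehat\Omega(\beta_0)Q^{-1/2}=\Omega_*+o_P(1)$, with $\Omega_*$ and $\Omega_*^{-1}$ bounded. The claim follows.\proofend

\subsection*{Proof of Theorem \ref{lower}}
We compare two mixtures over random signs, a standard device \citep{ingster}. Let $L'=L$ in case (i) and $L'=\min(n,L/\pi)$ in case (ii). For a constant $c_1\in(0,1/10]$ to be chosen, put
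$$\mu^2=\frac r{n-L}\le2,\qquad b=c_1\min\left\{1,\sqrt{\frac{r+L'}{\pi r^2}}\right\}.$$

\emph{The family.} Divide the units into $L$ groups whose sizes $n_\ell$ differ by at most one, so that $2\le n_\ell\le2n/L$. The instruments are the group indicators. A model is indexed by $\beta_0\in\{0,b\}$ and signs $\sigma\in\{-1,1\}^L$. For $i$ in group $\ell$, let $m_i=\mu\sigma_\ell$ and $X_i\sim\mathcal N(m_i,1)$. Let $T_i$ be independent of $X_i$, with density $(1+3\beta_0m_it)/2$ on $[-1,1]$.

Then $\E T_i=\beta_0m_i$, so $U_i=T_i-\beta_0X_i$ is centered, and $H=(n-L)\mu^2=r$. Assumption \ref{many} holds with universal constants. Moreover, $\Theta_i\le1+U_i^2+X_i^2$ is bounded in $L^2$, and $\pi\omega_i\ge\pi\Var(U_i)/g(-1)\gtrsim1$. So Assumption \ref{cens} holds too.

\emph{The experiment.} Draw $\sigma$ uniformly. Reveal all the $C_i$, and reveal $T_i$ whenever $C_i\ge-1$. In case (i) reveal all the $X_i$, and in case (ii) reveal $X_i$ whenever $C_i\ge-1$. The estimator is a function of these data. Let $\mathbb P_0$ and $\mathbb P_b$ be their laws when $\beta_0=0$ and $\beta_0=b$.

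Condition on the $C_i$, which have the same law under both hypotheses. The groups are independent. Let $N_\ell$ be the number of revealed outcomes in group $\ell$. Put $y_\ell=3b^2\mu^2N_\ell$, and put $z_\ell=\mu^2n_\ell$ in case (i) and $z_\ell=\mu^2N_\ell$ in case (ii). Let $s,s'$ be two independent draws from the posterior law of $\sigma_\ell$ given the revealed regressors of the group. The posterior mean is $\tanh(\mu\sum X_i)$, where the sum is over these regressors. Hence
$$0\le\gamma_\ell=\E[ss']\le\min(1,z_\ell+z_\ell^2)\le2\min(1,z_\ell).$$
The likelihood ratio of the group is the posterior mean of $\prod(1+3b\mu sT_i)$, where the product is over the revealed outcomes. Its second moment under $\mathbb P_0$ is
$$\E\left[(1+3b^2\mu^2ss')^{N_\ell}\right]\le\cosh y_\ell+\gamma_\ell\sinh y_\ell\le\exp(y_\ell^2/2+\gamma_\ell y_\ell).$$
The Kullback-Leibler divergence is at most the logarithm of this second moment. Summing over groups and averaging over the $C_i$ gives
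$${\rm KL}(\mathbb P_b,\mathbb P_0)\le\sum_\ell\E[y_\ell^2/2+\gamma_\ell y_\ell].$$

\emph{The bound.} The variable $N_\ell$ is binomial with parameters $n_\ell$ and $g(-1)\le M_0\pi$. Therefore $\sum_\ell\E N_\ell\lesssim\pi n$ and $\sum_\ell\E N_\ell^2\lesssim\pi n^2(1/n+\pi/L)$. In both cases $1/n+\pi/L\le2/L'$. Since $\mu^2\le2r/n$, we obtain
$$\sum_\ell\E[\gamma_\ell y_\ell]\lesssim\pi b^2r\min(1,r/L')\le2c_1^2,\qquad\sum_\ell\E y_\ell^2\lesssim\pi b^4r^2\Big(\frac1n+\frac\pi L\Big).$$
If $r\le L'$, the last expression is at most $2b^2(\pi b^2r^2/L')\le4c_1^4$. If $r>L'$, then $\pi b^2r\le2c_1^2$, and the expression is at most $b^2(\pi b^2r)+(\pi b^2r)^2\le6c_1^4$.

Thus ${\rm KL}(\mathbb P_b,\mathbb P_0)\le1/2$ for a small $c_1$ depending only on $M_0$. By Pinsker's inequality, the total variation distance is at most $1/2$. It follows that
$$\mathbb P_0(|\widetilde\beta|\ge b/2)+\mathbb P_b(|\widetilde\beta-b|\ge b/2)\ge1/2 .$$
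One of the two probabilities is at least $1/4$, and each is an average over members of $\mathcal P$. The theorem follows with $c_0=c_1/2$.\proofend
\end{document}
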